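# Moment Matching in Joint Latent Spaces: A Short Proof and a Correction of the ReLaSH Error Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

ReLaSH (Ma et al., 2026) generates hyperlinks with attributes by decoding samples from a joint latent space. Its main quantitative theorem bounds the Kullback–Leibler (KL) error caused by estimating the decoder. In this paper, we give a short analysis of that error. We adjust the sampled embeddings so that their first two moments equal the population moments. The true decoder then satisfies the identifiability constraints exactly, and the longest part of the original argument is no longer needed. We also show that the theorem is false as printed, so its full statement cannot be proved. We obtain the printed rate, without its logarithm, for the hyperlink error in all regimes, together with a corrected rate for the attribute error. For sparse hypergraphs of comparable dimensions, we recover the printed rate for the total error after an affine change of latent coordinates.

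## 1 INTRODUCTION

Hypergraphs record interactions among groups of entities, and each interaction often carries attributes. A medical record, for example, consists of a set of diagnoses and a vector of patient information. ReLaSH (Ma et al., 2026) embeds $m$ hyperlinks on $n$ nodes, each with $p$ attributes, in a low-dimensional space. It then decodes new samples from that space. Theorem 2 of that paper isolates the part $\Delta$ of the generation error that is due to the estimated decoder. Its Theorem 3 asserts that

$$\frac{\Delta}{n\vee p}=O_p\Big(\frac{\log(m\vee n)}{\min\{m,n,p\}}\Big)\tag{1}$$

for every hyperlink density $\rho\gtrsim\log(m\vee n)/(m\wedge n)$.

The model builds on the hypergraph embeddings of Wu et al. (2024; 2025) and the block factor model of Li et al. (2025). Related generators have been analyzed for graphs (Jiang et al., 2026) and for hypergraphs without attributes (Hong et al., 2026). To our knowledge, the only earlier argument for (1) is the original one. It bounds the error of the fitted natural parameters (Theorem 4 there) and passes to the factors by singular vector perturbation (Corollary 1). It then centers, orthogonalizes and rotates the true parameters, tracking the effect of each operation on every block (Remark 5 and Theorem 5). This last stage is by far the longest.

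That argument also has a gap. It ends with

$$\Delta\lesssim\rho\big(\|\hat Z-Z\|_F^2+\|\hat\alpha-\alpha\|_2^2\big)+\|\hat B-B\|_F^2+\|\hat\gamma-\gamma\|_2^2,\tag{2}$$

where each squared norm is $O_p(\log n/\rho)$ when $m\asymp n\asymp p$. The last two terms carry no factor $\rho$, so the conclusion is only $\Delta/n=O_p(\log n/(n\rho))$.

Our contributions are as follows.

1. We replace the last stage by one change of variables that leaves the decoder untouched. The resulting proof also removes the logarithm. It needs weaker moment conditions, and it does not need the tuning condition $\exp(-C_{m,n})\asymp\rho$ used in the original proof.
2. We show that in the sparse regime the rate (1) is restored, for the same estimator, by an affine alignment of the latent coordinates.
3. We give counterexamples to (1), including one with $m=n=p$, i.i.d. embeddings and Gaussian noise.

Several ingredients are classical. The change of variables is the moment matching device of Monte Carlo simulation (Barraquand, 1995). The likelihood comparison follows Chen & Li (2022), Wu et al. (2024) and Ma et al. (2026), with a curvature bound in the spirit of Bach (2010). The eigenvector argument goes back to Davis & Kahan (1970), and the alignment is a form of regression calibration (Carroll et al., 2006). We use no result of Ma et al. (2026).

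Section 2 describes the model, Section 3 states the bounds, Section 4 gives the counterexamples, and Section 5 concludes. The appendix contains the proofs.

## 2 THE JOINT LATENT SPACE MODEL

### 2.1 NOTATION

We write $\|\cdot\|_F$, $\|\cdot\|_2$ and $\|\cdot\|_{\max}$ for the Frobenius, spectral and entrywise maximum norms. Constants in $\lesssim$ do not depend on $m,n,p$. An event holds *with high probability* (w.h.p.) if its probability tends to one as $m,n\to\infty$. As in Ma et al. (2026, Section 3), probabilities are conditional on the sampled embeddings unless we say otherwise. Let

$$f(t)=\log(1+e^t),\qquad g(s,t)=f(t)-f(s)-f'(s)(t-s).$$

Thus $g(s,t)$ is the KL divergence between the Bernoulli laws with logits $s$ and $t$.

### 2.2 SETUP

An embedding $u=(u^{(1)},u^{(2)},u^{(3)})$ has blocks of fixed dimensions $k_1,k_2,k_3$ with sum $K$. We write $u^{(12)}$ and $u^{(23)}$ for pairs of blocks. The decoder is

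$$\theta^H(u)=\alpha+Zu^{(23)}\in\mathbb R^n,\qquad\theta^X(u)=\gamma+Bu^{(12)}\in\mathbb R^p,\qquad B=(B_1\ B_2).$$

The rows $u_j$ of $U_m$ are $m$ realizations of $U\sim\mathbb P_U$. Let $\Theta^H$ and $\Theta^X$ have rows $\theta^H(u_j)$ and $\theta^X(u_j)$. We observe

$$H=f'(\Theta^H)+\Xi^H,\qquad X=\Theta^X+\Xi^X.$$

All entries are independent. Those of $H$ are Bernoulli, and those of $\Xi^X$ have bounded sub-Gaussian norm. Both noise matrices are centered. With $\bar\alpha$ the average entry of $\alpha$, put

$$\rho=e^{\bar\alpha},\qquad N=m\wedge n\wedge p,\qquad\sigma^2=\frac1{N\rho},\qquad\varepsilon^2=\sigma^2+\frac p{mn}.$$

### 2.3 THE ESTIMATOR AND ITS IDENTIFIABILITY CONDITIONS

The law $\mathbb P_U$ is fixed, and $\Sigma=\mathbb E[UU^\top]$ is positive definite, with principal blocks $\Sigma_1,\Sigma_2,\Sigma_{23}$. The identifiability conditions are:

- (C1) $\mathbb E[U]=0$.
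- (C2) $\Sigma_{23}=Z^\top Z/n$ is diagonal with distinct diagonal entries.
- (C3) $\Sigma_1=B_1^\top B_1/p$ is diagonal with distinct diagonal entries.
- (C4) $\mathbb E[U^{(1)}U^{(2)\top}]=0$.

The feasible region $\mathcal F$ is defined by two sets of constraints. First, (C1)–(C4) hold with sample averages in place of expectations, and with the diagonal entries weakly ordered like the true ones. Second, for the rows $z_i$ of $Z$ and $b_i$ of $B$,

$$\begin{gathered}|\alpha_i-\bar\alpha|,\ \|z_i\|_2\le M_1,\qquad|\gamma_i|,\ \|b_i\|_2\le M_2,\\ \|u_j\|_2\le M_1\wedge M_2,\qquad-C_{m,n}\le\bar\alpha\le-C'C_{m,n}.\end{gathered}\tag{3}$$

Here $M_1,M_2>0$ and $C'\in(0,1)$ are constants, and $C_{m,n}>0$. The estimator $(\hat U,\hat Z,\hat B,\hat\alpha,\hat\gamma)$ minimizes $\ell=\ell_H+\lambda\ell_A$ over $\mathcal F$, where

$$\ell_H=\sum_{j,i}\{f(\Theta^H_{ji})-H_{ji}\Theta^H_{ji}\},\qquad\ell_A=\|X-\Theta^X\|_F^2.$$

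Latent coordinates are identified only up to sign. As in the original proof, our upper bounds take the signs that match the truth. Our lower bounds hold for every choice of signs.

## 3 THEORETICAL RESULTS

For an invertible affine map $T$ of $\mathbb R^K$, define $\Delta(T)=\Delta_H(T)+\Delta_X(T)$ by

$$\Delta_H(T)=\mathbb E_{\mathbb P_U}\sum_{i=1}^ng\big(\theta^H_i(U),\hat\theta^H_i(TU)\big),\qquad\Delta_X(T)=\tfrac12\,\mathbb E_{\mathbb P_U}\|\hat\theta^X(TU)-\theta^X(U)\|_2^2.$$

We omit $T$ when it is the identity. Then $\Delta$ is the term $\Delta_{(\mathcal Z_n,B,\alpha,\gamma)\text{-estimation}}$ of Ma et al. (2026), whose proof scores attributes by the unit-variance Gaussian likelihood.

Let $(E,x)$ be a new hyperlink and attribute vector with embedding $U$, and let $(\tilde E,\tilde x,\tilde U)$ be a generated triple. For standard Gaussian noise, factoring each joint law into a latent law and a decoder gives

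$$d_{KL}\big(\mathbb P_{(E,x,TU)}\,\|\,\mathbb P_{(\tilde E,\tilde x,\tilde U)}\big)=\Delta(T)+d_{KL}(\mathbb P_{TU}\,\|\,\mathbb P_{\tilde U}).\tag{4}$$

The same identity holds for any decoder, with $\Delta(T)$ the expected conditional divergence. Theorem 2 of Ma et al. (2026) follows on taking $T$ to be the identity and adding and subtracting the latent reconstruction error. For every $T$, the left side of (4) bounds the divergence between the laws of $(E,x)$ and $(\tilde E,\tilde x)$.

**Assumption 1** (Hyperlink sparsity). *$\rho\gtrsim\log(m\vee n)/(m\wedge n)$.*

**Assumption 2** (Embedding moments). *Let $\bar u=m^{-1}\sum_ju_j$ and $S=m^{-1}\sum_j(u_j-\bar u)(u_j-\bar u)^\top$. Then $\eta:=\|\bar u\|_2+\|S-\Sigma\|_F\lesssim\sigma$.*

**Assumption 3** (Feasibility). *The true parameters and the support of $\mathbb P_U$ obey (3). In addition, either (a) some point of $\mathcal F$ yields the true $(\Theta^H,\Theta^X)$, or (b) $\eta\to0$ and the bounds on $u_j,b_i,\gamma_i$ hold with a fixed positive slack.*

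Assumption 1 is the original one. Since $\eta$ is bounded, Assumption 2 follows from the original Assumption 2, which asks for accuracy $\sigma^2$ in the second moments. For i.i.d. embeddings it holds automatically in the $O_p$ sense, because $\sigma\ge m^{-1/2}$. Assumption 3(a) is the feasibility hypothesis of the original Theorem 4 and Corollary 1, and (b) is an alternative that is easier to verify.

**Theorem 1.** *Suppose that Assumptions 1–3 hold and $\lambda\asymp\rho$. Then w.h.p.*

$$\frac{\Delta_H}{n\vee p}\lesssim\frac1N,\qquad\frac{\Delta_X}{n\vee p}\lesssim\frac1{N\rho}+\frac p{mn}.$$

*In particular, (1) holds if $\rho\log(m\vee n)\gtrsim1$ and $p\lesssim(m\vee n)\log(m\vee n)$.*

Section 4 shows that the factor $1/\rho$ cannot be removed. The next theorem shows that it comes from the choice of latent coordinates.

**Theorem 2.** *Suppose that Assumptions 1, 2 and 3(b) hold, $\lambda\asymp\rho\to0$, and $(n\vee p)\varepsilon^2=o(p)$. Then w.h.p. there is an invertible affine map $T$, within $o(1)$ of the identity, such that*

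$$\frac{\Delta(T)}{n\vee p}\lesssim\frac1N.$$

*When $m\asymp n\asymp p$, the condition on $\varepsilon$ follows from Assumption 1.*

The map $T$ depends on the true embeddings and is used only in the analysis. The estimator and the generated data are unchanged. In (4), the latent generator is then compared with $\mathbb P_{TU}$ instead of $\mathbb P_U$.

## 4 COUNTEREXAMPLES

**Proposition 1.** *Let $(k_1,k_2,k_3)=(0,1,0)$, let $m=n$ be even, and let the attribute noise be standard Gaussian. Each of the following occurs under Assumption 3 and the hypotheses of Theorem 3 of Ma et al. (2026).*

*(a) Let $p=n$, and let $\rho\le1/e$ satisfy Assumption 1. There are two configurations of embeddings and parameters such that every estimator has $\Delta/n\gtrsim1/(n\rho)$, with probability at least $1/2$, in one of them.*

*(b) There is a model with $p=n$ and i.i.d. embeddings in which $\Delta/n\gtrsim n^{-2/3}$ w.h.p., the probability being over both the embeddings and the data.*

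*(c) There is a model with $\rho=1/e$ and rapidly growing $p$ in which $\Delta/p\ge1/3$ w.h.p.*

By (a), Theorem 1 is rate-optimal under these hypotheses when $m=n=p$, and its condition $\rho\log n\gtrsim1$ is necessary for (1). By (b), averaging over the embeddings does not rescue (1). By (c), some restriction on $p$ is needed even for dense hypergraphs.

## 5 CONCLUSION

Matching the moments of the sampled embeddings allows the fitted decoder to be compared directly with the true one. This gives a short proof of a corrected error bound, which is sharp when the dimensions are equal. We have not determined the exact range of $p$ in which (1) holds for dense hypergraphs, or the exact unaligned rate for i.i.d. embeddings. We also do not bound the latent term in (4).

## APPENDIX

Appendix A states three lemmas. Appendix B.1 proves them and Theorem 1. Appendices B.2 and B.3 prove Theorem 2 and Proposition 1, neither of which is needed for Theorem 1.

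## A AUXILIARY THEORETICAL RESULTS

We use two standard norm bounds.

- Let $A$ be the adjacency matrix of a graph on $q$ vertices with independent edges of probability at most $d/q$, where $d\ge c\log q$. Then $\|A-\mathbb EA\|_2\le C(c)\sqrt d$ with probability at least $1-1/q$ (Lei & Rinaldo, 2015, Theorem 5.2).
- An $m\times p$ matrix with independent centered entries of sub-Gaussian norm at most $\tau$ has spectral norm at most $C\tau(\sqrt m+\sqrt p+t)$ with probability at least $1-2e^{-t^2}$ (Vershynin, 2018, Theorem 4.4.5).

Apply the first to the bipartite graph of $H$, with $d\asymp\rho(m+n)$, and the second to $\Xi^X$. Under Assumption 1, w.h.p.

$$\|\Xi^H\|_2^2\lesssim\rho(m+n),\qquad\|\Xi^X\|_2^2\lesssim m+p.\tag{5}$$

The proof of Theorem 1 is deterministic on this event.

**Lemma 1** (Moment matching). *Under Assumption 3, there is an $m\times K$ matrix $U_\circ$ with*

$$\mathbf 1^\top U_\circ=0,\qquad U_\circ^\top U_\circ=m\Sigma,\qquad\|U_\circ-U_m\|_F\lesssim\sqrt m\,\eta.$$

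*Moreover, some point of $\mathcal F$ yields $\Theta^X$ exactly and $\Theta^H$ up to $O(\eta)$ in each entry.*

**Lemma 2** (Fitted matrices). *Let $D_H=\hat\Theta^H-\Theta^H$ and $D_X=\hat\Theta^X-\Theta^X$. Suppose that Assumptions 1 and 3 hold and $\lambda(m+p)\lesssim\rho mn$. On the event (5), $\|D_H\|_{\max}\lesssim1$ and*

$$\rho\|D_H\|_F^2+\lambda\|D_X\|_F^2\lesssim R:=m+n+\lambda(m+p)+\rho mn\eta^2.$$

*The constants do not otherwise depend on $\lambda$.*

**Lemma 3** (Balanced factors). *Let $P^\top P=Q^\top Q=\operatorname{diag}(d_l)$, where the $d_l$ are fixed, distinct and positive. Let $\hat P^\top\hat P=\hat Q^\top\hat Q=\operatorname{diag}(\hat d_l)$, where the $\hat d_l$ are bounded and weakly ordered like the $d_l$. After simultaneous sign changes of the columns of $\hat P$ and $\hat Q$,*

$$\|\hat P-P\|_F+\|\hat Q-Q\|_F\lesssim\|\hat P\hat Q^\top-PQ^\top\|_2.$$

## B PROOFS OF MAIN RESULTS

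### B.1 THE ERROR BOUND

*Proof of Lemma 1.* Let $\Lambda_S$ and $\Lambda_\Sigma$ be the lower Cholesky factors of $S$ and $\Sigma$. If $\eta$ is below a small constant, give $U_\circ$ the rows

$$\Lambda_\Sigma\Lambda_S^{-1}(u_j-\bar u).$$

The moments are then exact. Each row moves by $O(\eta)$, because the Cholesky factor is smooth near $\Sigma$. For larger $\eta$, any matrix with the required moments will do.

The second claim is immediate under Assumption 3(a), so assume 3(b). By triangularity, $\Theta^X=\mathbf 1\gamma'^\top+U_\circ^{(12)}B'^\top$, where the rows of $(\gamma',B')$ are uniformly within $o(1)$ of those of $(\gamma,B)$. The point $(U_\circ,Z,B',\alpha,\gamma')$ has all the required properties except possibly (C3), since $\Gamma:=B_1'^\top B_1'/p$ is only $\Sigma_1+o(1)$.

To restore (C3), put $W=\Sigma_1^{-1/2}(\Sigma_1^{1/2}\Gamma\Sigma_1^{1/2})^{1/2}\Sigma_1^{-1/2}$. Then $W\Sigma_1W=\Gamma$ and $W=I+o(1)$. Multiply $U_\circ^{(1)}$ on the right by $W^{1/2}O$ and $B_1'$ by $W^{-1/2}O$, where the orthogonal matrix $O$ diagonalizes $W^{1/2}\Sigma_1W^{1/2}$ in the required order. This preserves $\Theta^X$ and gives (C3). Row norms change by $o(1)$, which the slack absorbs. $\square$

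*Proof of Lemma 2.* Since $\rho\le1$, we have $f''\asymp\rho$ within bounded distance of $\log\rho$. Hence, for $s=\log\rho+O(1)$,

$$g(s,s+x)\asymp\rho x^2\quad(|x|\lesssim1),\qquad g(s,s+x)\gtrsim\frac{\rho x^2}{1+|x|}\quad(x\in\mathbb R).\tag{6}$$

The second bound follows from the first by convexity in $x$.

A feasible point whose matrices differ from the true ones by $(D_H,D_X)$ has excess loss

$$\sum_{j,i}g\big(\Theta^H_{ji},\Theta^H_{ji}+(D_H)_{ji}\big)-\langle\Xi^H,D_H\rangle+\lambda\|D_X\|_F^2-2\lambda\langle\Xi^X,D_X\rangle.$$

Both differences have rank at most $2K+1$, so each inner product satisfies $|\langle\Xi,D\rangle|\lesssim\|\Xi\|_2\|D\|_F$. By (5) and (6), the excess loss is at most $CR$ at the point from Lemma 1. It is therefore at most $CR$ at the estimator.

For the estimator, put $h=\|D_H\|_F/\sqrt{mn}$. By (3), any two entries of $D_H$ differ by $O(1)$, so $\|D_H\|_{\max}\lesssim1+h$. Using (6) and absorbing the attribute noise by the AM–GM inequality gives

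$$\rho mn\,\frac{h^2}{1+h}+\lambda\|D_X\|_F^2\lesssim R+\sqrt{(m+n)\rho mn}\;h.$$

Here $m+n=o(\rho mn)$ by Assumption 1, and $R\lesssim\rho mn$. Thus $h^2/(1+h)\lesssim1+o(1)h$, which forces $h\lesssim1$. A second use of AM–GM finishes the proof. $\square$

*Proof of Lemma 3.* Let $t=\|\hat P\hat Q^\top-PQ^\top\|_2$, and let $w_l$ stack the $l$th columns of $P$ and $Q$. The matrix

$$M=\begin{pmatrix}0&PQ^\top\\QP^\top&0\end{pmatrix}$$

has nonzero eigenvalues $\pm d_l$, with $Mw_l=d_lw_l$ and $\|w_l\|_2^2=2d_l$. The same relations hold with hats. Weyl's inequality gives $|\hat d_l-d_l|\le t$, so $\|(M-d_lI)\hat w_l\|_2\le2t\|\hat w_l\|_2$. Since $d_l$ is a simple eigenvalue with a fixed gap, $\hat w_l$ lies within $O(t)$ of the line through $w_l$. The lengths of these two vectors also differ by $O(t)$. Hence $\hat w_l=\pm w_l+O(t)$. $\square$

*Proof of Theorem 1.* Suppose first that $p\le mn$. Lemma 2 gives $\|D_H\|_F+\|D_X\|_F\lesssim\sqrt{mn}\,\varepsilon$. Replacing $U_m$ by $U_\circ$ changes $\Theta^H$ by $O(\sqrt{mn}\,\sigma)$ and $\Theta^X$ by $O(\sqrt{mp}\,\sigma)$ in Frobenius norm. After this replacement, the *true* decoder satisfies the sample versions of (C1)–(C4).

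For the hyperlinks, we obtain

$$\big\|\mathbf 1(\hat\alpha-\alpha)^\top+\big(\hat U^{(23)}\hat Z^\top-U_\circ^{(23)}Z^\top\big)\big\|_F\lesssim\sqrt{mn}\,\varepsilon.$$

The two summands are orthogonal by (C1). Lemma 3, with $P=U_\circ^{(23)}/\sqrt m$ and $Q=Z/\sqrt n$, therefore gives

$$\|\hat\alpha-\alpha\|_2+\|\hat Z-Z\|_F\lesssim\sqrt n\,\varepsilon,\qquad\|\hat U^{(23)}-U_\circ^{(23)}\|_F\lesssim\sqrt m\,\varepsilon.\tag{7}$$

For the attributes, put $r=\sqrt{n\vee p}\,\varepsilon$. By (7), replacing $\hat U^{(2)}$ by $U_\circ^{(2)}$ changes $\hat\Theta^X$ by $O(\sqrt{mp}\,\varepsilon)$. Hence

$$Y:=\mathbf 1(\hat\gamma-\gamma)^\top+U_\circ^{(2)}(\hat B_2-B_2)^\top+\big(\hat U^{(1)}\hat B_1^\top-U_\circ^{(1)}B_1^\top\big)$$

satisfies $\|Y\|_F\lesssim\sqrt m\,r$. By (C1) and (C4), $\mathbf 1^\top Y/m=(\hat\gamma-\gamma)^\top$ and

$$U_\circ^{(2)\top}Y/m=\Sigma_2(\hat B_2-B_2)^\top+(U_\circ^{(2)}-\hat U^{(2)})^\top\hat U^{(1)}\hat B_1^\top/m.$$

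The last term is $O(r)$ by (7), so $\hat\gamma-\gamma$ and $\hat B_2-B_2$ are $O(r)$. The third summand of $Y$ is then $O(\sqrt m\,r)$, and Lemma 3 applies to it by (C3). Altogether,

$$\|\hat\gamma-\gamma\|_2+\|\hat B-B\|_F\lesssim r,\qquad\|\hat U^{(1)}-U_\circ^{(1)}\|_F\lesssim\sqrt{m/p}\;r.\tag{8}$$

Since $\|D_H\|_{\max}\lesssim1$, the differences $\hat\alpha_i-\alpha_i$ are bounded. So are the differences $\hat\theta_i^H-\theta^H_i$ on the support of $\mathbb P_U$. Now (6)–(8) give $\Delta_H\lesssim\rho n\varepsilon^2=n/N+\rho p/m$ and $\Delta_X\lesssim r^2$, as claimed.

If $p>mn$, boundedness suffices. We have $\Delta_X\lesssim p\le p\varepsilon^2$. Each term of $\Delta_H$ satisfies $g(s,t)\le f(t)+f'(s)|t-s|\lesssim1+\rho C_{m,n}\lesssim1$, because $C'C_{m,n}\le\log(1/\rho)$. Thus $\Delta_H\lesssim n\le p/m$. $\square$

### B.2 THE ALIGNED BOUND

*Proof of Theorem 2.* The hypotheses give $\varepsilon\to0$, so $p=o(mn)$ and $\log p\lesssim\log(m\vee n)\lesssim\rho m=o(m)$. By (7) and (8), $\|\hat U-U_m\|_F=o(\sqrt m)$. The design $(\mathbf 1,\hat U^{(12)})$ has Gram matrix $m\operatorname{diag}(1,\hat\Sigma_1,\hat\Sigma_2)$, with $\hat\Sigma_l\to\Sigma_l$.

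Regress $U_m^{(12)}$, $\Xi^X$ and $X$ on this design by least squares. Denote the fitted affine functions by $A(v)$, $\nu(v)$ and $\tilde\gamma+\tilde Bv$. By linearity,

$$\tilde\gamma+\tilde Bv=\gamma+BA(v)+\nu(v).\tag{9}$$

The map $A-\mathrm{id}$ is the fit of $U_m^{(12)}-\hat U^{(12)}$. Its coefficients are therefore $o(1)$, and those of its second output block are $O(\varepsilon)$.

By (5), the coefficient matrix of $\nu$ has squared Frobenius norm $O(1+p/m)$. If $\xi_i$ is the $i$th column of $\Xi^X$, the $i$th row of this matrix has norm at most a constant times

$$m^{-1}\|(\mathbf 1,U_m)^\top\xi_i\|_2+m^{-1}\|\hat U-U_m\|_F\|\xi_i\|_2.$$

Sub-Gaussian tail bounds and a union bound make this $o(1)$ uniformly in $i$, w.h.p. So the rows of $(\tilde\gamma,\tilde B)$ are uniformly within $o(1)$ of the true rows.

Now fix $\hat U$ and minimize $\ell_A$ subject only to (C3). The blocks separate, and the solution is $(\tilde\gamma,\tilde B_1G_1,\tilde B_2)$ with

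$$G_1=\hat\Sigma_1^{3/2}\big(\hat\Sigma_1^{3/2}\tilde B_1^\top\tilde B_1\hat\Sigma_1^{3/2}/p\big)^{-1/2}\hat\Sigma_1^{1/2}=I+o(1).$$

Indeed, (C3) forces the first block to have the form $\sqrt p\,O\hat\Sigma_1^{1/2}$ with $O^\top O=I$. One must then maximize $\operatorname{tr}(O^\top\tilde B_1\hat\Sigma_1^{3/2})$, and the unique maximizer is the polar factor of $\tilde B_1\hat\Sigma_1^{3/2}$ (Schönemann, 1966). By the slack, this solution obeys (3). Hence $\hat\gamma=\tilde\gamma$ and $\hat B=\tilde BG$, where $G=\operatorname{diag}(G_1,I)$.

Set $Tu=(G^{-1}A^{-1}(u^{(12)}),u^{(3)})$. By (9), $\hat\theta^X(Tu)-\theta^X(u)=\nu(A^{-1}(u^{(12)}))$, so $\Delta_X(T)\lesssim1+p/m$. On the support of $\mathbb P_U$, the map $T$ moves $u^{(23)}$ by $O(\varepsilon)$. Thus (6) and (7) give $\Delta_H(T)\lesssim\rho n\varepsilon^2$. Both bounds are $O((n\vee p)/N)$. $\square$

### B.3 THE COUNTEREXAMPLES

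Throughout, $M_1=M_2=10$, $C_{m,n}=1-\log\rho$, $C'=1/2$ and $b_i=1$. Since $\mathbb E[U]=0$,

$$2\Delta\ge\|\hat\gamma-\gamma\|_2^2+\Sigma\,\|\hat B-B\|_2^2.\tag{10}$$

*Proof of Proposition 1(a).* We use a two-point argument. Let $\mathbb P_U$ be uniform on $[-\sqrt3,\sqrt3]$, and let $z_i=1$. For $t\in\{0,\sigma\}$, set

$$u_j=(-1)^j+t,\qquad\alpha_i=\log\rho-t,\qquad\gamma_i=-t.$$

The first two sample moments are $t$ and $1+t^2$, so both configurations satisfy the original Assumption 2. They give the data the same law, but their vectors $\gamma$ are $\sqrt n\,\sigma$ apart. In one of them, therefore, $\|\hat\gamma-\gamma\|_2\ge\sqrt n\,\sigma/2$ with probability at least $1/2$. Apply (10). $\square$

*Proof of Proposition 1(b).* The example uses the bias of the empirical logit (Gart & Zweifel, 1967), which (C2) transfers to $\hat B$.

Let $\rho=n^{-2/3}$, so that $\sigma^2=n^{-1/3}$. Let $\lambda=L\rho$ for a large constant $L\ge1$. Put $d=5/13$, $z_i=\sqrt d$, $\alpha_i=\log\rho$ and $\gamma=0$. Let $U/\sqrt d$ equal $5$ with probability $1/26$ and $-1/5$ otherwise. Then $U$ has mean $0$ and variance $d$, and the two true logits differ by $2$.

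W.h.p. $\eta\le n^{-2/5}=o(\sigma^2)$, so the original Assumption 2 holds. We condition on such embeddings. All statements below hold w.h.p., with constants independent of $L$.

Write $U_m=\bar u\mathbf 1+\sqrt d\,s\,y$, where $y\perp\mathbf 1$, $\|y\|_2^2=n$ and $s=1+o(\sigma^2)$. Write $\hat U=av$, where $a\ge0$ and $\|v\|_2^2=n$, choosing the sign of the estimator so that $\langle v,y\rangle\ge0$. Put $w=a\hat Z$ and $e=v-y$. By (C2), $a^2=\|w\|_2/\sqrt n$.

Lemma 2 gives $\|D_H\|_F\lesssim n\sigma$ and $\|D_X\|_F^2\lesssim n^2\sigma^2/L$. After centering the columns, the first bound gives $a^2\to d$, so $v$ has bounded entries. The centered columns of $\hat\Theta^X$ are multiples of $v$, and those of $\Theta^X$ equal $\sqrt d\,sy$. Therefore

$$\|e\|_2^2\lesssim n\sigma^2/L,\qquad\langle e,\mathbf 1\rangle=0,\qquad\langle e,y\rangle=-\|e\|_2^2/2.\tag{11}$$

Every column of $X$ has norm at most $2\sqrt n$. So the least squares coefficients of $X$ on $(\mathbf 1,a'v)$ obey (3) whenever $a'\to\sqrt d$.

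*Step 1: the fit on the true embeddings is biased.* Let $(\tilde\alpha_i,\tilde w_i)$ be the logistic regression of the $i$th column of $H$ on $y$. Since $y$ takes two values, this fit reproduces the two empirical logits. If $\delta_i$ is their difference, then $\tilde w_i=ds\delta_i/2$.

Write the counts in the two groups as $\mu_\pm(1+x_i^\pm)$, where $\mu_\pm\asymp\sigma^{-2}$ are their means and $+$ denotes the group with $U>0$. Then $\mu_+/\mu_-\to\exp(2)/25<1/3$. Chernoff's bound gives $\max_i|x_i^\pm|\lesssim\sigma\sqrt{\log n}$. Each empirical logit therefore exceeds the true one by $x-x^2/2+o(\sigma^2)$, uniformly in $i$, and

$$\delta_i^2=4+4(x_i^+-x_i^-)-(x_i^+)^2+3(x_i^-)^2-2x_i^+x_i^-+o(\sigma^2).$$

The $x_i^\pm$ are independent and centered, with variances $(1+o(1))/\mu_\pm$ and fourth moments $O(\sigma^4)$. By Chebyshev's inequality, the average of the $\delta_i^2$ is $4-1/\mu_++3/\mu_-+o(\sigma^2)$. Hence, for an absolute constant $\kappa>0$,

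$$\tilde a^2:=\|\tilde w\|_2/\sqrt n\le d(1-2\kappa\sigma^2).$$

*Step 2: the estimator inherits the bias.* We claim that $a^2\le d(1-\kappa\sigma^2)$. This is clear unless $a>\tilde a$. In that case, take embeddings $\tilde av$, node parameters $(\tilde w/\tilde a,\tilde\alpha)$ and least squares attribute parameters. This point is feasible, because it shrinks $\hat U$ and its node parameters are uniformly within $o(1)$ of the truth. Its attribute loss is at most that of the estimator. So, with the design $v$ fixed, $\ell_H(\hat\alpha,w)\le\ell_H(\tilde\alpha,\tilde w)$.

Between these two points, all logits are $\log\rho+O(1)$, so the Hessian is at least $cn\rho I$. It follows that $\|w-\tilde w\|_2\lesssim\|\nabla\|_F/(n\rho)$, where $\nabla$ is the gradient at $(\tilde\alpha,\tilde w)$.

Let $\psi_{ij}(t)=(1,t)\{f'(\tilde\alpha_i+\tilde w_it)-f'(\Theta^H_{ji})\}$. The gradient vanishes when the design is $y$, so

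$$\nabla_i=\sum_j\{\psi_{ij}(v_j)-\psi_{ij}(y_j)\}-\Big(0,\sum_je_j\Xi^H_{ji}\Big).$$

Each difference equals $e_j\psi_{ij}'(y_j)+O(\rho e_j^2)$. The vector $\psi_{ij}'(y_j)$ depends on $j$ only through the two-valued $y_j$. It is therefore affine in $y_j$, with coefficients $O(\rho)$. By (11), the first sum is $O(\rho\|e\|_2^2)$. Using (5) for the second sum, we get

$$\frac{\|w-\tilde w\|_2}{\sqrt n}\lesssim\frac{\|e\|_2^2}n+\frac{\sigma\|e\|_2}{\sqrt n}\lesssim\frac{\sigma^2}{\sqrt L}.$$

This proves the claim for large $L$.

*Step 3: the attribute loadings are inflated.* The least squares coefficients are feasible, so $\hat B=X^\top v/(na)$. By (5), (11) and Step 2, the average entry of $\hat B$ is

$$\frac{\sqrt d\,s}a\Big(1-\frac{\|e\|_2^2}{2n}\Big)+O(n^{-1/2})\ge1+\frac{\kappa\sigma^2}4$$

for large $L$. For either sign of $\hat B$, (10) gives $\Delta/n\gtrsim\sigma^4=n^{-2/3}$. $\square$

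*Proof of Proposition 1(c).* Take the configuration $t=0$ of part (a), with $\rho=1/e$ and $\lambda=1$. Fix $n$ and let $p\to\infty$. The loss $\ell_H$ stays bounded on $\mathcal F$.

Write a feasible embedding vector as $a\sqrt n\,v$, where $v\perp\mathbf 1$ is a unit vector and $0\le a\le10$. By the uniform law of large numbers, $p^{-1}\min_{\gamma,B}\ell_A$ converges, uniformly over these vectors, to a constant minus

$$\mathbb E\big[\zeta^2-(|\zeta|-10a\sqrt n)_+^2\big],\qquad\zeta\sim\mathcal N(\langle U_m,v\rangle,1).$$

This expectation is strictly increasing in $a$. For $a>0$, it is also strictly increasing in $|\langle U_m,v\rangle|$. Its only maximizers are therefore the feasible vectors $\pm10U_m$, and $\hat U$ converges to this pair in probability.

Each $\hat b_i$ is the least squares coefficient truncated to $[-10,10]$. Thus the average entry of $\hat B$ has absolute value at most $1/10+o_p(1)$, and (10) gives $\Delta/p\ge0.405-o_p(1)$. For each $n$, choose $p\ge n$ so large that $\Delta/p\ge1/3$ with probability at least $1-1/n$. $\square$
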